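# EXCEPTIONAL SETS AND THE COMPLEXITY OF 𝒱-STABLE STRONG DUALITY FOR COMPOSED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong duality for a composed convex problem is 𝒱-stable if it survives every linear perturbation in a set 𝒱. We ask at which perturbations it can fail, and how the difficulty of deciding 𝒱-stability depends on 𝒱. For a generalized largest eigenvalue composed with an affine map, we characterize failure by an excluded-matrix condition. We show that such factorizations of a quadratic function restricted to a subspace produce exactly the semialgebraic exceptional sets, and exactly the constructible ones in codimension one. Deciding stable strong duality in this class is complete for the universal theory of the reals. The same holds for linear semidefinite programs when 𝒱 is a hyperplane. For every finite-dimensional nonpolyhedral constraint cone, with polyhedral objectives given by linear programs, the problem is coNP-hard already for a fixed segment 𝒱. Deciding whether a rational semidefinite program has strong duality for all integer objectives is equivalent to Hilbert's tenth problem over ℚ.

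**Keywords:** *composed convex optimization problems, computational complexity, Farkas-type results, semidefinite programs, stable strong duality.*

## 1. Introduction

A basic task of duality theory is to recognize the problems whose optimal value is certified by a multiplier. Interior-point conditions are sufficient for this. Closedness conditions are necessary and sufficient once the conclusion is required under all linear perturbations of the objective (Boţ, 2010; Boţ et al., 2009; Dinh et al., 2014).

Recently, Dang and Tran (2026) studied the pair

$$\text{(CCP)}\qquad \inf_{(H\circ K)(x)\in -T_+}[(f\circ F)(x)+g(x)],$$

$$\text{(CCD)}\qquad \sup_{\substack{(\gamma,\lambda)\in \operatorname{dom}f^*\times T_+^*\\ \kappa\in\operatorname{dom}(\lambda H)^*}}\Big\{\inf_{x\in X}[\gamma F(x)+g(x)+\kappa K(x)]-f^*(\gamma)-(\lambda H)^*(\kappa)\Big\}.$$

They allow an arbitrary set $\mathcal V\subset X^*$ of perturbations. Under convexity, semicontinuity and consistency assumptions, they prove that $\mathcal V$-stable strong duality holds if and only if

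$$\mathcal Q=\bigcup_{\gamma,\lambda,\kappa}\big[(0,f^*(\gamma)+(\lambda H)^*(\kappa))+\operatorname{epi}(\gamma F+g+\kappa K)^*\big]$$

and its closure have the same intersection with $\mathcal V\times\mathbb R$.

A second line of research asks whether such conditions can be verified. For linear semidefinite programs, both extreme choices of $\mathcal V$ give problems in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. For one objective this follows from the exact dual of Ramana (1997). For all objectives it is a theorem of Pataki (2017), who found an excluded-matrix criterion. The underlying question, whether a linear image of the semidefinite cone is closed, was studied further by Liu and Pataki (2018) and Jiang and Sturmfels (2021). Permenter and Parrilo (2018) gave conditions for recovering a dual solution after facial reduction. Netzer (2010) constructed projections of spectrahedra with suitable families of faces removed.

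To our knowledge, it has not been asked how the difficulty depends on $\mathcal V$, or whether Pataki's theorem survives composition. Our main contributions are the following. The semidefinite composed problems that appear in them are defined in Section 2.

- We extend Pataki's criterion to each family of objectives that agree on the feasible set up to a constant (Theorem 4). We then determine exactly which exceptional sets arise from semidefinite factorizations of a quadratic function restricted to a subspace (Theorem 5).
- We prove that stable strong duality is $\forall\mathbb R$-complete and $\mathrm{coNP}_{\mathbb R}$-complete for semidefinite composed problems (Theorem 6). So is $\mathcal V$-stability of linear semidefinite programs when $\mathcal V$ is a hyperplane (Corollary 2).
- For polyhedral objectives and affine $H,K$, we prove a dichotomy. A finite-dimensional constraint cone is either polyhedral, and stability is automatic, or it makes stability along a segment coNP-hard (Theorem 7).
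- Stability under integer perturbations is undecidable for semidefinite composed problems (Theorem 8). For rational linear semidefinite programs it is equivalent to Hilbert's tenth problem over $\mathbb Q$ (Theorem 9).

Section 2 fixes notation and recalls known results. Section 3 contains the Farkas-type results, and Section 4 the decision problems. Section 5 gives applications to linear semidefinite programs and an example.

## 2. Preliminaries

All spaces are finite-dimensional. The pair $(\mathrm{CCP}_{x^*})$–$(\mathrm{CCD}_{x^*})$ is obtained by replacing $g$ with $g-\langle x^*,\cdot\rangle$. *Strong duality holds at* $x^*$ if the two values agree and the dual value is attained. This is automatic if the primal value is $-\infty$. Strong duality is *$\mathcal V$-stable* if it holds at every $x^*\in\mathcal V$, and *stable* if it is $X^*$-stable.

Let $\mathbb S^N$ be the space of symmetric matrices with the trace inner product. A *pencil* is an affine map $L:\mathbb R^m\to\mathbb S^N$. We put

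$$C(L)=\{w: L(w)\succeq0\},\qquad \sigma_L(w^*)=\sup_{w\in C(L)}\langle w^*,w\rangle .$$

A pencil with $C(L)\ne\emptyset$ is *exact at* $w^*$ if either $\sigma_L(w^*)=\infty$ or there is $\Gamma\succeq0$ such that

$$\langle\Gamma,L(w)\rangle=\sigma_L(w^*)-\langle w^*,w\rangle,\quad\forall w. \tag{1}$$

This is strong duality for a *linear semidefinite program*, which is the case $f\circ F+g=0$, $H\circ K=-L$ of (CCP). Exactness is preserved by congruences, by invertible affine changes of variables, and by positive scaling of $w^*$.

For $0\ne E\succeq0$, consider the generalized largest eigenvalue

$$f_E(y)=\inf\{\tau\in\mathbb R: y\preceq\tau E\},\qquad y\in\mathbb S^N .$$

This function is proper, convex, lower semicontinuous and increasing. It is real-valued when $E\succ0$. A *semidefinite composed problem* is a consistent problem (CCP) with $f=f_E$, $g=0$, affine maps $F,H,K$, and a semidefinite cone $T_+$. Its pencil is

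$$L(\tau,x)=(\tau E-F(x))\oplus(-H(K(x))).$$

**Lemma 1.** *For a semidefinite composed problem, strong duality holds at $x^*$ if and only if $L$ is exact at $(-1,x^*)$.*

*Proof.* The primal value is $-\sigma_L(-1,x^*)$. The function $f_E^*$ is the indicator of $\{\gamma\succeq0:\langle\gamma,E\rangle=1\}$. Since $H$ is affine, $\kappa$ is determined by $\lambda$, and the dual objective is

$$\inf_x\,[\langle\gamma,F(x)\rangle+\langle\lambda,H(K(x))\rangle-\langle x^*,x\rangle].$$

The bracket is affine in $x$. So the infimum equals a real number $\alpha$ exactly when $\langle\gamma\oplus\lambda,L(\tau,x)\rangle=\tau-\langle x^*,x\rangle-\alpha$ identically. When $\alpha$ is the primal value this is (1), because off-diagonal blocks of $\Gamma$ play no role. □

**Theorem 1** (Pataki, 2017). *Deciding whether a feasible pencil is exact at every $w^*$ belongs to $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.*

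**Theorem 2** (Ramana, 1997). *For each pencil $L$ one can write down in polynomial time a pencil $L'$ such that $C(L')\neq\emptyset$ if and only if $C(L)=\emptyset$. The coefficients of $L'$ are affine functions of those of $L$. These functions have rational coefficients and depend only on the dimensions.*

**Theorem 3** (Mirkil, 1957). *A closed convex cone is polyhedral if and only if all its linear images in $\mathbb R^2$ are closed.*

Real solvability of a system of quadratic equations is $\mathrm{NP}_{\mathbb R}$-complete in the real number model (Blum et al., 1989). With rational data it is $\exists\mathbb R$-complete in the Turing model (see Schaefer & Štefankovič, 2017). The complementary classes are $\mathrm{coNP}_{\mathbb R}$ and $\forall\mathbb R$. In the decision problems below, inconsistent inputs count as yes-instances. All instances that we construct are consistent.

## 3. Farkas-type results for semidefinite composed systems

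### 3.1. A characterization of exactness

We first apply facial reduction (Borwein & Wolkowicz, 1981). Choose affine coordinates $w=(y,u)\in\mathbb R^{m-k}\times\mathbb R^k$ in which the affine hull of $C(L)$ is $\{u=0\}$. Let $(\hat y,0)$ be a relative interior point of $C(L)$. After a congruence, $L(\hat y,0)=I\oplus0$.

For small $\delta$ we have $L(\hat y\pm\delta,0)\succeq0$. Hence the lower right block vanishes on $\{u=0\}$, and so does the off-diagonal block. This gives the *normal form*

$$L(y,u)=\begin{pmatrix}A(y)+G(u)&B(u)\\ B(u)^T&D(u)\end{pmatrix},\qquad A(\hat y)\succ0,\qquad C(L)=C(A)\times\{0\}, \tag{2}$$

where $A$ is affine and $G,B,D$ are linear. In particular, $\sigma_L(c,v)=\sigma_A(c)$. When this number is finite, put

$$\Lambda(c)=\{\Gamma\succeq0:\langle\Gamma,A(y)\rangle=\sigma_A(c)-\langle c,y\rangle,\ \forall y\}.$$

This convex set is nonempty by Slater's condition. It is compact because $\langle\Gamma,A(\hat y)\rangle$ is constant on it.

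**Theorem 4 (Characterization of exactness).** *Let $L$ have the form (2) and let $\sigma_A(c)<\infty$. The following statements are equivalent:*

(a₁) *$L$ is not exact at $(c,v)$ for some $v\in\mathbb R^k$.*

(b₁) *There is $u\neq0$ such that $D(u)\succeq0$ and $\Gamma B(u)\xi=0$ for all $\Gamma\in\Lambda(c)$ and $\xi\in\ker D(u)$.*

*Proof.* Let $\Phi$ be the set of all $v$ such that $L$ is exact at $(c,v)$. By (1), $v\in\Phi$ if and only if there is a matrix

$$\begin{pmatrix}\Gamma&R\\R^T&\Theta\end{pmatrix}\succeq0,\qquad\Gamma\in\Lambda(c), \tag{3}$$

such that

$$-\langle v,u\rangle=\langle\Gamma,G(u)\rangle+2\langle R,B(u)\rangle+\langle\Theta,D(u)\rangle,\quad\forall u. \tag{4}$$

Thus $\Phi$ is nonempty and convex. A convex subset of $\mathbb R^k$ is proper exactly when it lies in a half-space. Hence (a₁) holds if and only if, for some $u\ne0$, the right side of (4) is bounded below over the matrices (3). Fix $u$, and write $B=B(u)$ and $D=D(u)$.

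[(a₁) ⇒ (b₁)] Assume that this lower bound exists. If $\xi^TD\xi<0$, the choice $R=0$, $\Theta=t\xi\xi^T$ with $t\to\infty$ violates it. So $D\succeq0$.

Now let $D\xi=0$, $\eta=B\xi$ and $\Gamma\in\Lambda(c)$. With $J=(I,\,-t\eta\xi^T)$, the matrix $J^T\Gamma J$ is of the form (3). For this matrix the right side of (4) equals $\langle\Gamma,G(u)\rangle-2t\,\eta^T\Gamma\eta$. Letting $t\to\infty$ gives $\Gamma\eta=0$.

[(b₁) ⇒ (a₁)] Let $D^\dagger$ be the pseudoinverse of $D$, so that $\Gamma B(I-D^\dagger D)=0$. In (3), the columns of $R$ lie in the range of $\Gamma$. Therefore $\langle R,B\rangle=\langle R,BD^\dagger D\rangle$.

Pairing (3) with the matrix $J^TDJ\succeq0$, where now $J=(D^\dagger B^T,\,I)$, we get

$$\langle\Gamma,BD^\dagger B^T\rangle+2\langle R,B\rangle+\langle\Theta,D\rangle\ge0 .$$

So the right side of (4) is at least $\langle\Gamma,G(u)-BD^\dagger B^T\rangle$. This is bounded below on the compact set $\Lambda(c)$. □

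**Remark 1.** *We have $\Lambda(0)=\{0\}$. Hence $L$ is exact everywhere if and only if no $u\ne0$ satisfies $D(u)\succeq0$. This is the criterion of Pataki (2017) in the coordinates (2). Thus one value, $c=0$, detects every failure. By Lemma 1, a composed problem never tests this value.*

For real-valued outer functions the omission is harmless.

**Corollary 1.** *If $E\succ0$, a semidefinite composed problem has stable strong duality if and only if the pencil $-H\circ K$ is exact everywhere. For such problems, stable strong duality is in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.*

*Proof.* Put $-H\circ K$ in normal form, with blocks $A_0,G_0,B_0,D$. Then $L$ is in normal form with the same $D$ and with

$$A(\tau,y)=(\tau E-F(y,0))\oplus A_0(y),\qquad B=\begin{pmatrix}0\\B_0\end{pmatrix}.$$

If no $u\neq0$ satisfies $D(u)\succeq0$, both pencils are exact everywhere.

Otherwise, let $y^*$ be a subgradient of $f_E(F(\cdot,0))$ at $\hat y$, and let $\hat\tau=f_E(F(\hat y,0))$. The point $(\hat\tau,\hat y)$ is optimal for $c=(-1,y^*)$. So $\Gamma A(\hat\tau,\hat y)=0$ for every $\Gamma\in\Lambda(c)$. Since $A_0(\hat y)\succ0$, this implies $\Gamma B(u)=0$. By Theorem 4 and Lemma 1, stable strong duality fails. The last assertion follows from Theorem 1. □

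### 3.2. The exceptional sets of a quadratic problem

Define $\psi_{n,k}$ on $\mathbb R^n\times\mathbb R^k$ by

$$\psi_{n,k}(x,u)=\begin{cases}\|x\|^2,&\text{if }u=0,\\ \infty,&\text{otherwise.}\end{cases}$$

A *factorization* of $\psi_{n,k}$ is a semidefinite composed problem with no constraint ($T=\{0\}$) such that $f_E\circ F=\psi_{n,k}$. Equivalently, its pencil $L=\tau E-F$ satisfies $C(L)=\{\tau\ge\|x\|^2,\ u=0\}$.

Under the perturbation $(2a,v)$, the unique primal solution is $(\tau,x,u)=(\|a\|^2,a,0)$. Consequently *there is never a duality gap* (Rockafellar, 1970, Theorem 30.4). Only dual attainment depends on the factorization. We call

$$\{a\in\mathbb R^n:\text{strong duality fails at }(2a,v)\text{ for some }v\}$$

the *exceptional set* of the factorization.

**Lemma 2.** *Write the pencil of a factorization in the form (2), with $y=(\tau,x)$, and put $A_a=A(\|a\|^2,a)$. Then $a$ is exceptional if and only if some $u\neq0$ satisfies*

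$$D(u)\succeq0,\qquad z^TB(u)\xi=0\quad\forall z\in\ker A_a,\ \forall\xi\in\ker D(u).$$

*Proof.* Let $c=(-1,2a)$. Each $\Gamma\in\Lambda(c)$ satisfies $\langle\Gamma,A_a\rangle=0$, so its range lies in $\ker A_a$.

Conversely, let $0\neq z\in\ker A_a$. The affine function $z^TA(\tau,x)z$ is nonnegative on $\{\tau\ge\|x\|^2\}$ and vanishes at $(\|a\|^2,a)$. It is not identically zero, because $A(\hat y)\succ0$. So it is a positive multiple of $\tau-2\langle a,x\rangle+\|a\|^2$, and a positive multiple of $zz^T$ lies in $\Lambda(c)$. Now apply Theorem 4. □

A subset of $\mathbb R^n$ is *constructible* if it is a finite Boolean combination of real algebraic sets.

**Theorem 5 (Exceptional sets).** *Let $\Sigma\subset\mathbb R^n$.*

(a) *$\Sigma$ is the exceptional set of a factorization of $\psi_{n,1}$ if and only if it is constructible. In this case the factorization can be chosen so that its pencil fails to be exact at $(c_0,c,v)$ precisely when*

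$$v\neq0\quad\text{and}\quad\Big[(c_0,c)=0\quad\text{or}\quad\big(c_0<0\text{ and }-\tfrac{c}{2c_0}\in\Sigma\big)\Big]. \tag{5}$$

(b) *$\Sigma$ is the exceptional set of a factorization of $\psi_{n,k}$ for some $k$ if and only if it is semialgebraic.*

*Proof.* • We first prove necessity. Exceptional sets are semialgebraic by Lemma 2 and the Tarski–Seidenberg theorem. If $k=1$, only $u=\pm1$ need be tested. The condition on $a$ is then $B(u)\ker D(u)\subset\operatorname{range}A_a$. It says that two matrices with entries polynomial in $a$ have equal rank, so it is constructible.

• Next we describe the paraboloid by a pencil whose kernel evaluates polynomials. For $d\geq1$, let

$$P(\tau,x)=\begin{pmatrix}\tau&-x^T\\-x&I_n\end{pmatrix},\qquad P_d=\sum_{i=1}^d I^{\otimes(i-1)}\otimes P\otimes I^{\otimes(d-i)} .$$

The eigenvalues of $P_d$ are the sums of $d$ eigenvalues of $P$, with tensor products as eigenvectors. Hence $P_d\succeq0$ exactly when $\tau\ge\|x\|^2$, and $P_d\succ0$ when $\tau>\|x\|^2$. The kernel of $P_d(\|a\|^2,a)$ is spanned by $z(a)=(1,a)^{\otimes d}$.

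The entries of $z(a)$ include all monomials of degree at most $d$. So to each polynomial $q$ of such degree we can assign a vector $[q]$, depending linearly on $q$, with $\langle[q],z(a)\rangle=q(a)$.

• Take a finite list of pairs of polynomials $(r_i(a),p_i(a,u))$, of degree at most $d$ in $a$, with each $p_i$ linear in $u$. Always include the pairs $(0,0)$ and $(1,u_1),\dots,(1,u_k)$. Put

$$L(\tau,x,u)=\bigoplus_i\begin{pmatrix}P_d(\tau,x)+[r_i][r_i]^T&[p_i(\cdot,u)]\\ [p_i(\cdot,u)]^T&0\end{pmatrix}. \tag{6}$$

The pair $(0,0)$ forces $\tau\ge\|x\|^2$, and the pair $(1,u_j)$ forces $u_j=0$. Under these conditions every block is positive semidefinite. The coefficient of $\tau$ is nonzero and positive semidefinite. Thus (6) is the pencil of a factorization.

After a permutation, (6) is in normal form with $G=0$ and $D=0$. The kernel of the $i$-th block of $A_a$ is $\mathbb Rz(a)$ if $r_i(a)=0$, and is trivial otherwise. By Lemma 2, $a$ is exceptional if and only if some $u\ne0$ satisfies

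$$r_i(a)=0\ \Rightarrow\ p_i(a,u)=0,\quad\forall i. \tag{7}$$

The pairs that are always included impose no restriction in (7). Appending the block $\operatorname{diag}(u)$ to (6) leaves $C(L)$ unchanged and adds the restriction $u\ge0$ to (7).

• Let $\Sigma$ be constructible. Using conjunctive normal form, sums of squares and products, we can write

$$\Sigma=\bigcap_i\big(\{r_i\ne0\}\cup\{q_i=0\}\big).$$

Take $k=1$ and $p_i=uq_i$. By (7), the exceptional set is $\Sigma$.

To prove (5), note that $\sigma_L(c_0,c,v)$ is finite exactly when $c_0<0$ or $(c_0,c)=0$. Since $G=0$ and $D=0$, the substitution $(R,\Theta)\mapsto(tR,t^2\Theta)$ in (3)–(4) shows that $\Phi$ is either $\{0\}$ or $\mathbb R$. For $(c_0,c)=0$ it is $\{0\}$, by Theorem 4. For $c_0<0$ it is $\{0\}$ exactly when $-c/(2c_0)$ is exceptional.

• Finally, let $\Sigma$ be semialgebraic, and write

$$\Sigma=\bigcup_j\{r_j\ne0,\ q_{j1}\ge0,\dots,q_{jl}\ge0\}.$$

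Use variables $u_{j0},\dots,u_{jl}$, the block $\operatorname{diag}(u)$, and the pairs $(r_j,u_{j0})$ and $(0,u_{ji}-q_{ji}u_{j0})$. A nonzero solution $u\ge0$ of (7) has $u_{j0}>0$ for some $j$, and then $a$ lies in the $j$-th set. Conversely, if $a$ lies in that set, take $u_{j0}=1$, $u_{ji}=q_{ji}(a)$, and all other coordinates zero. □

## 4. Deciding 𝒱-stable strong duality

We treat in turn the whole space, a segment and the integer lattice.

**Lemma 3.** *Given a pencil $L$ and an affine subspace $\mathcal W$, deciding whether $L$ is exact at every point of $\mathcal W$ is in $\mathrm{coNP}_{\mathbb R}$. For rational data it is in $\forall\mathbb R$.*

*Proof.* Let $C(L)\neq\emptyset$. For given $(w^*,\alpha)$, consider the following systems, in $(w,\rho)$ and in $(\Gamma,\varepsilon)$ respectively:

$$L(w)\succeq0,\qquad\begin{pmatrix}\langle w^*,w\rangle-\alpha&1\\1&\rho\end{pmatrix}\succeq0; \tag{8}$$

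$$\Gamma\succeq0,\qquad\varepsilon\ge0,\qquad\langle\Gamma,L(\cdot)\rangle+\varepsilon=\alpha-\langle w^*,\cdot\rangle. \tag{9}$$

System (8) is infeasible exactly when $\sigma_L(w^*)\le\alpha$. If $L$ is exact at $w^*$, then (9) is feasible for every such $\alpha$. Conversely, a solution of (9) with $\alpha=\sigma_L(w^*)$ has $\varepsilon=0$ and gives (1). So $L$ fails to be exact at $w^*$ if and only if both systems are infeasible for some $\alpha$.

By Theorem 2, this is equivalent to the feasibility of two pencils whose coefficients are affine in $(w^*,\alpha)$. Express positive semidefiniteness by Gram factorizations, add the condition $C(L)\neq\emptyset$, and quantify $\alpha$ and $w^*\in\mathcal W$ existentially. This gives an existential sentence of polynomial size that expresses failure. □

**Theorem 6 (Stable strong duality).** *Deciding stable strong duality for semidefinite composed problems is $\mathrm{coNP}_{\mathbb R}$-complete, and it is $\forall\mathbb R$-complete for rational data. Hardness holds already for factorizations of $\psi_{n,1}$, which have no duality gap under any perturbation.*

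*Proof.* Membership follows from Lemmas 1 and 3. Given quadratic polynomials $q_1,\dots,q_l$ in $n$ variables, form (6) with $d=2$, $k=1$ and the pairs $(0,uq_i)$. This pencil has order $(l+2)((n+1)^2+1)$ and is computed in polynomial time. Its exceptional set is $\{q_1=\dots=q_l=0\}$. So stable strong duality holds exactly when this system has no real solution. □

**Remark 2.** *In this class, therefore, the closedness of $\mathcal Q$ has no certificate verifiable in polynomial time over the reals, unless $\mathrm{NP}_{\mathbb R}=\mathrm{coNP}_{\mathbb R}$. By Corollary 1, such certificates do exist when $f_E$ is real-valued.*

The next result is not restricted to semidefinite cones. Its proof uses a parametric linear program with exponentially many breakpoints, as in Murty (1980). Ours is built from the sawtooth expansion used by Yarotsky (2017).

**Theorem 7 (Stability along a segment).** *Let $T_+$ be a closed convex cone in a finite-dimensional space $T$. Consider consistent problems (CCP) with $Y=\{0\}$, $f=0$, polyhedral $g$ and affine $H,K$.*

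(a) *If $T_+$ is polyhedral, stable strong duality always holds.*

(b) *If $T_+$ is not polyhedral, there is a fixed linear map $H:\mathbb R^2\to T$ such that deciding $\mathcal V$-stable strong duality is coNP-hard for*

$$X=\mathbb R^3,\qquad K(x)=(x_1,x_2),\qquad\mathcal V=\{(0,1,t):0\le t\le1\}.$$

*The input is a real-valued polyhedral function $g$, given as the optimal value of a rational linear program whose objective depends affinely on $x$.*

*Proof.* Part (a) is linear programming duality. We prove (b).

• The cone $T_+^*$ is not polyhedral. By Theorem 3, there is a linear $H$ such that $\Omega=H^T(T_+^*)\subset\mathbb R^2$ is not closed. Then $\Omega$ is two-dimensional. Choose $e_1\in\operatorname{int}\Omega$ and $e_2\in\overline\Omega\setminus\Omega$. The line $\mathbb Re_2$ supports $\Omega$, so $e_1,e_2$ form a basis. We may assume that it is the standard basis. Then

$$(\mu,1)\in\Omega\iff\mu>0,\qquad(\mu,1)\in\overline\Omega\iff\mu\ge0. \tag{10}$$

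The constraint says that $\langle\kappa,K(x)\rangle\le0$ for all $\kappa\in\overline\Omega$. For real-valued $g$, Fenchel's duality theorem gives

$$\operatorname{val}(\mathrm{CCP}_{x^*})=\max_{\kappa\in\overline\Omega}\,-g^*(x^*-(\kappa,0)). \tag{11}$$

The problem $(\mathrm{CCD}_{x^*})$ maximizes the same expression over $\Omega$.

• Given a 3-CNF formula, form the conjunction of two copies of it on disjoint sets of variables. Denote all its variables by $b_1,\dots,b_\nu$. For $y=(y_0,\dots,y_\nu)$, assign to the literals $b_i$ and $\neg b_i$ the *slacks*

$$2y_{i-1}-y_i\qquad\text{and}\qquad2-2y_{i-1}-y_i,$$

respectively. Let $\Delta$ be the polytope of all $y\in[0,1]^{\nu+1}$ with nonnegative slacks. Let $\ell(y)$ be the sum, over all clauses, of the smallest slack of a literal in the clause. This function is concave, and nonnegative on $\Delta$. Put $\theta(y)=\sum_{i=1}^\nu4^{-i}y_i$ and

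$$g(x)=\max\{x_3y_0-x_1\mu+\theta(y):y\in\Delta,\ 0\le\mu\le\ell(y)\}.$$

With one extra variable per clause, this is a linear program of polynomial size. Moreover,

$$-g^*(\xi)=\max\{\theta(y):y\in\Delta,\ 0\le\mu\le\ell(y),\ (-\mu,0,y_0)=\xi\}.$$

For $x^*=(0,1,t)$ and $\xi=x^*-(\kappa,0)$, the last equation means that $\kappa=(\mu,1)$ and $y_0=t$. By (10) and (11), strong duality holds at $x^*$ if and only if some maximizer of $\theta$ on $\Delta\cap\{y_0=t\}$ satisfies $\ell(y)>0$.

• Let $\varphi(s)=\min\{2s,2-2s\}$. We claim that the only maximizer is the orbit

$$y(t)=(t,\varphi(t),\dots,\varphi^\nu(t)).$$

For any other feasible $y$, let $j$ be the last index with $\delta=\varphi(y_{j-1})-y_j>0$. Increase $y_j$ by $\delta$, and replace the later coordinates by the iterates of the new value. The new point lies in $\Delta$. For $i>j$, the coordinate $y_i$ changes by at most $2^{i-j}\delta$. So $\theta$ increases by at least

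$$4^{-j}\delta\Big(1-\sum_{i=1}^{\nu-j}2^{-i}\Big)>0.$$

A maximizer exists by compactness, and the claim follows.

• It remains to show that $\ell(y(t))=0$ for some $t\in[0,1]$ if and only if the formula is satisfiable. Given a satisfying assignment, set $y_\nu=0$. Going backwards, put $y_{i-1}=y_i/2$ if $b_i$ is true and $y_{i-1}=1-y_i/2$ otherwise. This gives an orbit on which $\ell=0$.

Conversely, suppose that $\ell(y(t))=0$. On an orbit, at least one of the two slacks of $b_i$ vanishes, and both vanish only if $y_{i-1}=1/2$. This happens for at most one $i$, because $1/2$ is followed by $1,0,0,\dots$. So in one of the two copies, the vanishing slacks define a truth assignment. This assignment satisfies every clause of that copy. □

**Theorem 8 (Stability under integer perturbations).** *No algorithm decides, given $n$ and a rational factorization of $\psi_{n,1}$, whether $\mathbb Z^{n+1}$-stable strong duality holds.*

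*Proof.* Given an integer polynomial $q$, form (6) with the pair $(0,uq(2a))$. By (5), strong duality fails at $(c,v)$ exactly when $q(c)=0$ and $v\ne0$. The existence of an integer zero of $q$ is undecidable (Matiyasevich, 1970). □

## 5. Applications

### 5.1. Linear semidefinite programs with restricted objectives

**Corollary 2.** *For linear semidefinite programs, the following statements hold.*

(a) *Deciding $\mathcal V$-stable strong duality for a given linear hyperplane $\mathcal V$ is $\mathrm{coNP}_{\mathbb R}$-complete, and it is $\forall\mathbb R$-complete for rational data.*

(b) *For a segment $\mathcal V$ the problem is coNP-hard, even if the constraints consist of linear inequalities and one $2\times2$ block.*

*Proof.* (a) Membership is Lemma 3. Take the pencil from the proof of Theorem 6, with exceptional set $\Sigma$, and let $\mathcal V=\{(c_0,c,v):c_0+v=0\}$. On $\mathcal V$, the equality $(c_0,c)=0$ forces $v=0$, while $c_0<0$ forces $v\neq0$. By (5), $\mathcal V$-stability holds exactly when $\Sigma=\emptyset$.

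(b) For $T_+=\mathbb S^2_+$, the map

$$H(z)=\begin{pmatrix}z_1&z_2\\z_2&0\end{pmatrix}$$

gives $\Omega=\{\kappa_1>0\}\cup\{0\}$, so (10) holds. By linear programming duality, write the function $g$ of Theorem 7 as the minimum of a linear function of auxiliary variables, subject to linear inequalities in these variables and $x$. Adjoin the auxiliary variables to $x$ and leave them unperturbed.

For each fixed multiplier of the $2\times2$ block, the inner minimization is a linear program. So dualizing the new inequalities changes neither the dual value nor its attainment, and Theorem 7 applies. □

For linear semidefinite programs and $\mathcal V=\mathbb Z^m$ there is an obstacle. The objectives that are constant on the feasible set detect every failure (Remark 1). We overcome this by making all the failing ones irrational.

**Theorem 9 (Integer objectives).** *The following problems are computably reducible to each other:*

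(a₂) *Given a rational pencil on $\mathbb R^m$, decide whether it is exact at every $w^*\in\mathbb Z^m$.*

(b₂) *Given an integer polynomial, decide whether it has no rational zero.*

*Proof.* By positive scaling, we may replace $\mathbb Z^m$ with $\mathbb Q^m$.

[(a₂) reduces to (b₂)] Quantifier elimination computes a quantifier-free description, over $\mathbb Q$, of the set where exactness fails. Over $\mathbb Q$, a number is nonnegative exactly when it is a sum of four squares, and nonzero exactly when it has an inverse. Combining equations by products and sums of squares, we obtain one polynomial. It has a rational zero if and only if that set has a rational point.

[(b₂) reduces to (a₂)] Given $q\in\mathbb Z[a_1,\dots,a_n]$, let

$$\Sigma=\{a\in\mathbb R^{n+2}:a_{n+1}\ne0,\ q(a_1/a_{n+1},\dots,a_n/a_{n+1})=0\}.$$

This constructible set is invariant under nonzero scaling, and membership in it does not depend on $a_{n+2}$. Let $L(\tau,x,u)$ be the rational pencil (6) that satisfies (5) for $\Sigma$. In new variables $(\tau,x,s,t)$, put

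$$u=s-\sqrt2\,x_{n+2},\qquad h=t-\sqrt2\,(1+\tau),$$

$$L_1=\big(L(\tau,x,u)+\rho hI\big)\oplus(h)\oplus\big((1-\sqrt2)h\big).$$

Here $\rho$ is an integer larger than the sum of the absolute values of all entries of all coefficient matrices of $L$. Then

$$C(L_1)=\{\tau\ge\|x\|^2,\ u=h=0\}.$$

Write $L_1=U+\sqrt2W$ with rational pencils $U,W$, and let $L_2=U-\sqrt2W$. On $C(L_1)$, the conjugates of $u$ and $h$ take the values

$$u'=2\sqrt2\,x_{n+2},\qquad h'=2\sqrt2\,(1+\tau).$$

There each of $1,\tau,|x_i|,|u'|$ is at most $h'$. By the choice of $\rho$, it follows that $L_2\succ0$ on $C(L_1)$. Now

$$\hat L=J^T(L_1\oplus L_2)J=\begin{pmatrix}2U&4W\\4W&4U\end{pmatrix},\qquad J=\begin{pmatrix}I&\sqrt2I\\I&-\sqrt2I\end{pmatrix},$$

is a rational pencil with $C(\hat L)=C(L_1)$.

Every linear function that is bounded above on $C(L_1)$ attains its maximum there. Evaluating (1) at a maximizer shows that any multiplier of $L_1\oplus L_2$ vanishes on the second block. Hence $\hat L$ and $L_1$ are exact at the same objectives.

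Up to a constant, the objective $c_0\tau+\langle c,x\rangle+vs+\beta t$ equals $\tilde c_0\tau+\langle\tilde c,x\rangle+vu+\beta h$, where

$$\tilde c_0=c_0+\sqrt2\,\beta,\qquad\tilde c=c+(0,\dots,0,\sqrt2\,v).$$

The pencil $L_1$ is exact at this objective if and only if $L$ is exact at $(\tilde c_0,\tilde c,v)$. In one direction, set $h=0$. In the other, the two scalar blocks supply any real multiple of $h$.

Suppose that exactness fails at a rational $(c_0,c,v,\beta)$. By (5), $v\ne0$, so $\tilde c_{n+2}$ is irrational and $\tilde c\ne0$. Thus (5) gives $\tilde c\in\Sigma$. Then $c\in\Sigma$, and $q$ has a rational zero. Conversely, if $a\in\mathbb Q^n$ and $q(a)=0$, exactness fails at $c_0=-1$, $c=(a,1,0)$, $v=1$, $\beta=0$. □

**Remark 3.** *Recent preprints establish that (b₂) is undecidable (OpenAI, 2026; Bhargava & Burungale, 2026). Granting that result, strong duality for all integer objectives is undecidable, although strong duality for all real objectives is in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. None of our proofs uses these preprints.*

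### 5.2. Closedness of linear images

Closedness of a linear image of $\mathbb S^N_+$ is covered by the criterion of Pataki (2017). Adding one linear equation makes the problem hard.

**Corollary 3.** *Given a rational linear map $\pi$ and a rational matrix $M\in\mathbb S^N$, deciding whether $\pi(\{\Gamma\succeq0:\langle M,\Gamma\rangle=0\})$ is closed is $\forall\mathbb R$-hard.*

*Proof.* Take $L$, $\Sigma$ and $\mathcal V$ as in Corollary 2(a). Let $\pi(\Gamma)$ be the affine function $\langle\Gamma,L(\cdot)\oplus(1)\rangle$. Let $\langle M,\Gamma\rangle$ be the sum of its coefficients of $\tau$ and $u$. The image consists of the functions $\alpha-\langle w^*,\cdot\rangle$ with $w^*\in\mathcal V$ for which (9) is feasible.

If $\Sigma=\emptyset$, these are all the functions of this form that are nonnegative on $C(L)$. So the image is closed. If $a\in\Sigma$, take $w^*=(-1,2a,1)$. Since there is no duality gap, (9) is feasible for every $\alpha>\|a\|^2$. By (5), it is infeasible for $\alpha=\|a\|^2$. So the image is not closed. □

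### 5.3. Illustrative example

The pencils

$$L=\begin{pmatrix}\tau&-x&u\\-x&1&0\\u&0&0\end{pmatrix},\qquad L'=\begin{pmatrix}\tau&-x&0\\-x&1&u\\0&u&0\end{pmatrix}$$

both give factorizations of $\psi_{1,1}$. Strong duality at $(2a,v)$ requires a multiplier that represents $\tau-2ax-vu+a^2$.

For $L$, the matrix $\zeta\zeta^T$ with $\zeta=(1,a,-v/2)$ always works. So stable strong duality holds.

For $L'$ and $a\ne0$, we can take $\zeta=(1,a,-v/(2a))$. For $a=0$, the constant term forces $\Gamma_{22}=0$, and hence $v=-2\Gamma_{23}=0$. So the exceptional set is $\{0\}$.

Both pencils fail Pataki's criterion, since $D=0$. Lemma 2 distinguishes them: the kernel vector $(1,a)$ pairs with $B(u)$ to give $u$ in the first case and $au$ in the second.

## 6. Conclusion

The closedness criterion for $\mathcal V$-stable strong duality has the same form for every $\mathcal V$, but the difficulty of testing it varies greatly. For linear semidefinite programs it lies in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$ for a point and for the whole space. We have shown that it is coNP-hard for a segment, $\forall\mathbb R$-complete for a hyperplane, and equivalent to Hilbert's tenth problem over $\mathbb Q$ for the integer lattice. For semidefinite composed problems with an extended-valued outer function, even the case $\mathcal V=X^*$ is $\forall\mathbb R$-complete, because the factorization of the objective can place the failure of dual attainment over any prescribed algebraic set.
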